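\documentclass{llncs}

\usepackage{amssymb,amsmath}

\newcommand{\nat}{\mathbb N}
\newcommand{\zed}{\mathbb Z}
\newcommand{\rat}{\mathbb Q}
\newcommand{\real}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\eps}{\varepsilon}
\newcommand{\Win}{{\sf Win}}
\newcommand{\wait}{{\sf wait}}
\newcommand{\acc}{{\sf accept}}
\newcommand{\rej}{{\sf reject}}
\newcommand{\Next}{{\sf Next}}
\newcommand{\Shift}{{\sf Shift}}
\newcommand{\val}{{\sf val}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\D}{{\sf D}}

\title{Energy Parity Games with One Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A timed energy parity game is a turn-based game on a timed automaton in which
energy is gained or spent both by transitions and by waiting. One player has to
satisfy a parity condition without running out of energy. We study these games
with one clock, arbitrary integer rates and weights, resets and urgent
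locations, and with no requirement that time diverges. We prove three results.
(a)~When storage is unlimited, the infimum of the sufficient initial credits is
a piecewise affine function of the clock that can be computed in exponential
time, and deciding the winner, for a given or an unknown credit, is in EXPTIME.
(b)~Every credit above this infimum is also sufficient with some finite battery.
However, it is undecidable whether a battery of given capacity suffices, even
without resets and without a parity condition. The reduction uses urgent
locations and strict guards.
(c)~The value of a one-clock mean-payoff parity game, with bounded guards and
the average taken per transition, is rational or infinite and can be computed
in exponential time.
\end{abstract}

\section{Introduction}

A controller for an embedded system has to meet a functional specification with
limited resources. Energy parity games, introduced by Chatterjee and
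Doyen~\cite{CD12}, capture both requirements: a parity condition expresses the
specification, and a sum of weights, which must stay nonnegative, expresses the
resource. On finite graphs the theory is well developed. The winner can be
decided in NP~$\cap$~coNP, finite memory and hence a finite battery
suffice, and mean-payoff parity games reduce to the same
problem~\cite{CD12,AMPR}.

Batteries, however, charge and drain as time passes, and much of a controller's
work is to choose how long to wait. Energy constraints were studied on timed
automata from the start for this reason~\cite{BFLMS08}. With several clocks the
problems are undecidable~\cite{BLM14,BCR14}. With one clock, energy and parity
conditions have been combined for a single player~\cite{DFS}. To our knowledge,
decidability for two players was open. Bouyer et al.~\cite{BFLMS08} also left
open one-clock energy games with a \emph{weak upper bound}, that is, with a
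battery that discards whatever exceeds its capacity.

In this paper we consider two-player turn-based games with one clock. Rates and
weights are arbitrary integers written in binary, guards may be strict,
transitions may reset the clock, and locations may be urgent. Plays of finite
total duration are not excluded. Our contributions are the following.

\begin{enumerate}
\item \emph{Strategies.}
Without resets, the range of the clock splits into exponentially many intervals
on which the required credit is affine. On each interval the players use
memoryless policies, and that of player~1 is good-for-energy in the sense
of~\cite{CD12}. The bound on the number of intervals does not depend on the
weights (Theorem~\ref{thm:resetfree}).

\item \emph{Algorithm.}
With resets and any number of priorities, the infimum of the sufficient credits
can be computed in exponential time. The infimum need not be attained, and we
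also decide whether it is. Thus the given and the unknown initial credit
problems are in EXPTIME (Theorem~\ref{thm:main}). With two clocks, comparing the
infimum with a rational number is already undecidable, by~\cite{GOVW}.

\item \emph{Finite batteries.}
Every credit above the infimum suffices with some finite capacity, so the
existence of a sufficient capacity and credit is decidable. Whether a
\emph{given} capacity suffices is undecidable, already without resets and
without a parity condition (Theorem~\ref{thm:battery}). This answers the
weak-upper-bound question for the model with transition weights, strict guards
and urgent locations. We do not know whether urgency can be avoided.

\item \emph{Mean-payoff parity games.}
For bounded guards and the average weight per transition, the value of a
one-clock mean-payoff parity game can be computed exactly in exponential time
(Theorem~\ref{thm:mp}). The earlier decidability result for one-clock mean-payoff
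games~\cite{GJKT16} allows only the rates $0$ and $1$, and no parity condition.
\end{enumerate}

The undecidability result has a different source from the known one for
one-clock games in which \emph{exceeding} the capacity loses~\cite{BFLMS08}. In
those games the energy can be tested from both sides, and it stores the
counters of a machine. With a battery, more energy is never worse. Our reduction
keeps no information in the energy from one step of the machine to the next.
Instead, the set of clock values from which player~1 wins encodes the whole run
of the machine.

\smallskip\noindent\emph{Relation to weighted timed reachability games.}
One-clock games in which a target must be reached at least cost were solved for
nonnegative weights in~\cite{BLMR06,HIM13}, for arbitrary weights and restricted
resets in~\cite{BGHLM}, and in general by Monmege, Parreaux and
Reynier~\cite{MPR}, in exponential time for unary weights. The last result is
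the closest to ours. It gives the infimum credit when there is no parity
condition, since one can let player~2 stop the play whenever he likes and
minimize the accumulated weight. A reachability objective treats all infinite
plays alike, so it does not express parity conditions.

We use several known ideas. Good-for-energy strategies and the perturbation of
weights by priorities come from~\cite{CD12}. The backward sweep and its
termination argument are adapted from Hansen, Ibsen-Jensen and
Miltersen~\cite{HIM13}. Closing the clock regions is standard~\cite{BLMR06,MPR},
as is the view of parity conditions as nested fixed points~\cite{EJ91}. Our
encoding of counters by an irrational rotation is related to Miller's
undecidability result for timed automata with irrational
constants~\cite{Miller00}.

\section{Definitions}

\noindent{\bf Timed games.}
A \emph{timed game} $G$ has a finite set of \emph{locations}, each owned by
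player~1 (she) or player~2 (he). A location $\ell$ has a \emph{rate}
$r(\ell)\in\zed$ and a \emph{priority} $p(\ell)\in\nat$, and it may be
\emph{urgent}. The clock ranges over $[0,M]$ for an integer $M\ge1$. There is a
finite set $T$ of \emph{transitions}. Each has a source, a target, a
\emph{weight} $w\in\zed$ and a \emph{guard}, and it may \emph{reset} the clock.
A guard is a subinterval of $[0,M]$ with integer endpoints, open or closed at
either end. Numbers are written in binary, and $|G|$ is the size of $G$. After
renumbering, priorities are at most twice the number of locations.

\smallskip\noindent{\bf Plays and strategies.}
A \emph{configuration} is a pair $(\ell,x)$ with $x\in[0,M]$. A \emph{position}
$(\ell,x,e)$ also records an energy level $e\in\real$. In a \emph{move}, the
owner of $\ell$ picks a delay $t\ge0$, with $t=0$ if $\ell$ is urgent, and a
transition from $\ell$ whose guard contains $x+t$. The delay adds $r(\ell)t$ to
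the energy. The transition then adds its weight and leads to its target, with
clock value $0$ if it resets and $x+t$ otherwise. A \emph{play} is a maximal
sequence of moves. A \emph{strategy} chooses the moves of one player as a
function of the history.

\smallskip\noindent{\bf Objectives.}
Player~1 loses as soon as the energy is negative, whether initially, after a
delay or after a transition. Apart from this, a player who cannot move loses,
and player~1 wins an infinite play if and only if the least priority seen
infinitely often is even. We write $\acc$ and $\rej$ for locations without
transitions owned by player~2 and player~1, respectively. In the game with
\emph{capacity} $U\in\nat$, the energy $e$ is replaced by $\min(e,U)$ after each
delay and each transition.

These games, and the exit games below, are parity games on an infinite graph of
positions. Hence one of the players has a winning strategy from each
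position~\cite{Martin75,Zielonka98}.

\smallskip\noindent{\bf Initial credit problems.}
Unless a capacity is mentioned, there is none. The \emph{credit} of a
configuration is
\[
 c(\ell,x)=\inf\{e \mid \text{player 1 wins from }(\ell,x,e)\},
 \qquad \inf\emptyset=\infty .
\]
Extra energy never harms player~1, so she wins if $e>c(\ell,x)$ and loses if
$e<c(\ell,x)$. The \emph{unknown credit problem} asks whether $c(\ell,x)$ is
finite. The \emph{given credit problem} asks whether she wins from $(\ell,x,e)$.
In both, $x$ and $e$ are rational.

\begin{example}\label{ex:doubling}
Let all priorities be $1$. Player~1 owns a location $\ell$ of rate~$1$. At clock
value $0$ she may go to $\acc$ with weight $-1$. She may also wait for
$t\in[0,1]$ and go to an urgent location of player~2. He either resets the clock
and returns to $\ell$, or moves to a location of rate $2$ whose only transition
has guard $\{1\}$ and weight $-2$ and leads to $\acc$. All other weights are~$0$.

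From $(\ell,0,e)$, his first choice gives energy $e+t$ and his second gives
$e-t$. So she must choose $t\le e$. If $e=0$ she loses. If $e>0$ she doubles her
energy until she can pay for the exit. Thus $c(\ell,0)=0$ is not attained,
although all guards are closed, and the number of rounds she needs is unbounded
as $e$ tends to $0$. \qed
\end{example}

\begin{remark}
Bounded guards are no restriction for the two credit problems. Given unbounded
guards, take $M$ above all constants, so that all clock values from $M$ on are
equivalent, and intersect the guards with $[0,M]$. For each non-urgent $\ell$
that had transitions with unbounded guards, add an urgent copy with the same
owner, entered from $\ell$ at $x=M$. The copy has those transitions and a loop
of weight $r(\ell)$. Its priority exceeds the original ones, and is odd if
player~1 owns it and even otherwise. The loop simulates a finite, integer amount
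of waiting beyond~$M$. This is enough, since the owner can round a real amount
in his or her own favor.
\end{remark}

\noindent{\bf Finite games.}
A simple cycle is \emph{good} if its weight is positive, or if its weight is zero
and its least priority is even. Otherwise it is \emph{bad}. We need the following
results, from Lemmas~1 and~3--6 of the arXiv version of~\cite{CD12}.

\begin{proposition}[\cite{CD12}]\label{prop:finite}
In an energy parity game on a finite graph with rational weights, let $\Win$ be
the set of states from which player~1 wins with some finite credit.
\begin{enumerate}
\item[(a)] From each state of $\Win$ she wins with a finite-memory strategy.
\item[(b)] She has a memoryless strategy on $\Win$, called good-for-energy, that
stays in $\Win$ and under which every simple cycle is good.
\item[(c)] A state is in $\Win$ if and only if, against each memoryless strategy
of player~2, she can reach a good simple cycle of weight zero, or a strongly
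connected set that has an even least priority and contains a positive simple
cycle. For one such strategy this can be tested in polynomial time.
\end{enumerate}
\end{proposition}

By (c), $\Win$ depends on the weights only through the signs of the simple cycles.

\smallskip\noindent{\bf Exit games.}
It is convenient to examine the energy only when the play ends. An \emph{exit
game} is a timed game with additional \emph{terminal} locations, each with a
\emph{demand} in $\real\cup\{\infty\}$. We allow rational weights. Negative
energy has no immediate effect. A play that reaches a terminal ends, and player~1
wins it if and only if the energy is at least the demand. Infinite plays are
decided by the priorities alone. Credits are defined as before.

A \emph{check} is an urgent location of player~2 with a transition of guard
$[0,M]$ and weight $0$ to a terminal of demand $0$. We require of every exit game
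that
\begin{enumerate}
\item[(E1)] each non-terminal location has a transition with guard $[0,M]$, and
\item[(E2)] each cycle of transitions contains a check.
\end{enumerate}
Player~2 can therefore end the play within a bounded number of moves. So credits
may be negative, but they are never $-\infty$.

\begin{lemma}\label{lem:normal}
From a timed game $G$ one can build in polynomial time an exit game $N$, with a
check $\ell^\circ$ for each location $\ell$ of $G$, such that player~1 wins $G$
from $(\ell,x,e)$ if and only if she wins $N$ from $(\ell^\circ,x,e)$. Moreover,
$N$ has urgent locations $u_1,\dots,u_m$, called \emph{ports}, with these
properties:
\begin{enumerate}
\item[(a)] a transition resets the clock if and only if it enters a port;
\item[(b)] $u_j$ has one transition, of weight $0$, which leads to a check $u_j'$;
\item[(c)] $p(u_1)\le\dots\le p(u_m)$, and all other priorities are larger.
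\end{enumerate}
\end{lemma}

\begin{proof}
Put a check $\ell^\circ$ in front of each location $\ell$. Split each transition
from $\ell$ by a new check, with the guard before the check and the weight and
reset after it. These checks get priority $p(\ell)$. Give each location of $G$ a
transition with guard $[0,M]$ by which its owner resigns. For player~1 it leads
to a terminal of demand $\infty$. For player~2 it has weight $|r(\ell)|M$ and
leads to a terminal of demand $0$.

A winning strategy of player~1 in $G$ wins the new game, also when player~2 stops
at a check or resigns. Conversely, a winning strategy in the new game never
resigns and never allows negative energy at a check, so it wins $G$.

Next, record in the location the least priority $k$ seen since the last reset.
Redirect each resetting transition with target $\ell^\circ$ through a port
$(\ell,k)$ of priority $k$, after which the record starts afresh. Add a large
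even constant to all other priorities. In a play with infinitely many resets, the
least priority of a port seen infinitely often is the least original priority
seen infinitely often. In the other plays, that priority is only shifted by an
even constant. So no winner changes. \qed
\end{proof}

\section{Strategies in Games without Resets}\label{sec:resetfree}

We first solve games in which the guards play almost no role. An exit game is
\emph{simple} if the clock ranges over an interval $[a,b]$ with integers
$a\le b$, is never reset, and every guard is $[a,b]$, with one exception: a
non-urgent location may have one \emph{final} transition, which has guard $\{b\}$
and weight $0$ and leads to a terminal. Here (E1) and (E2) are read with $[a,b]$
in place of $[0,M]$.

Fix a simple game with $n$ locations. Let $H$ be the finite game obtained by
forgetting the clock and the rates. In $H$, each terminal has a loop of weight
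$0$, and its priority is even if and only if its demand is finite. Let $\Win$ be
the winning set of $H$.

\begin{lemma}\label{lem:untimed}
Player~2 wins the simple game from all positions whose location is outside
$\Win$. There is a number $E$ such that player~1 wins from all positions
$(\ell,x,e)$ with $\ell\in\Win$ and $e\ge E$.
\end{lemma}

\begin{proof}
Every transition from a location can be taken at every clock value, a final one
after waiting until $b$. All delays of a play together change the energy by at
most $(b-a)\max|r|$. Hence a winning strategy of player~1 in $H$ wins the simple
game when the initial energy is large.

Conversely, suppose that she wins from $(\ell,x,e)$. Let player~2 wait only to
take final transitions. Her strategy then induces a strategy in $H$ that
satisfies the parity condition. The energy is nonnegative at every check, and a
check or a terminal occurs at least once in any $n$ steps. So the sums of weights
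in $H$ have a common lower bound, and $\ell\in\Win$. \qed
\end{proof}

No transition of player~2 leaves $\Win$, and player~1 loses if she leaves it. In
the construction below we consider only the locations and transitions
within~$\Win$.

\smallskip\noindent{\bf Balanced valuations.}
Let $\K=\{\xi+\zeta\eps\mid\xi,\zeta\in\real\}$, ordered lexicographically, so
that $\eps$ is a positive infinitesimal. We call $\xi$ the \emph{real part}.
Following~\cite{CD12}, give a transition $\tau$ from $\ell$ the perturbed weight
\[
 \tilde w(\tau)=w(\tau)+\eps\Bigl(\frac{-1}{n+1}\Bigr)^{p(\ell)} .
\]
On a simple cycle, a term of least priority outweighs all terms of larger
priority together. So good cycles have positive perturbed weight and bad cycles
have negative perturbed weight.

A \emph{valuation} $\gamma$ maps locations to $\K$ and maps each terminal to its
demand. The \emph{slack} of a transition $\tau$ from $\ell$ to $\ell'$ is
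$\gamma(\ell)+\tilde w(\tau)-\gamma(\ell')$, and $\tau$ is \emph{tight} if its
slack is $0$. The valuation is \emph{balanced} if all transitions of player~1
have slack at most $0$ and all transitions of player~2 have slack at least $0$.
The slacks along a cycle add up to its perturbed weight. Therefore tight
transitions never form a cycle.

\begin{lemma}\label{lem:start}
There is a balanced valuation $\gamma_*$ for which every non-terminal location
$\ell$ has a tight transition $\pi_*(\ell)$.
\end{lemma}

\begin{proof}
First give $\eps$ a positive real value, small enough that the signs of the
simple cycles are as above. Consider the untimed game with weights $\tilde w$ in
which player~1 only has to avoid reaching a terminal with less than its demand.
Let $\gamma_\eps(\ell)$ be the infimum of the energies with which she wins it
from $\ell$. Under a good-for-energy strategy all cycles are positive, so
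$\gamma_\eps(\ell)<\infty$. By (E2), $\gamma_\eps(\ell)>-\infty$. Looking at the
first move shows that $\gamma_\eps(\ell)$ is the minimum (for player~1) or the
maximum (for player~2) of $\gamma_\eps(\ell')-\tilde w(\tau)$ over the
transitions $\tau$ from $\ell$ to some $\ell'$. Hence $\gamma_\eps$ is balanced,
and we can choose a tight transition at each non-terminal location.

Some choice $\pi_*$ occurs for arbitrarily small $\eps$. Following $\pi_*$ from
$\ell$ leads to a terminal. Let $\gamma_*(\ell)$ be the demand of that terminal
minus the perturbed weight of the path. The slacks of $\gamma_*$ are affine in
$\eps$ and have the required signs for arbitrarily small real $\eps>0$. So they
have the required signs in $\K$. \qed
\end{proof}

Since $\pi_*$ determines $\gamma_*$, both can be found by trying all choices of
transitions.

\smallskip\noindent{\bf The sweep.}
We now move the clock from $b$ down to $a$ and keep the valuation balanced. Final
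transitions are ignored during this process. A \emph{policy} $\pi$ assigns to
each non-terminal location one of its transitions or, if the location is not
urgent, the symbol $\wait$. The transitions of our policies will always be
tight. Following $\pi$ from $\ell$ therefore leads to a \emph{root}, which is a
terminal or a waiting location. The \emph{depth} of $\ell$ is the length of this
path. The \emph{slope} $\sigma(\ell)$ is the rate of the root, or $0$ if the root
is a terminal.

The \emph{options} of $\ell$ are its tight transitions and, if $\ell$ is not
urgent, $\wait$. The slope of a transition is that of its target, and the slope
of $\wait$ is $r(\ell)$. An option is \emph{improving} if player~1 owns $\ell$
and the slope of the option is larger than $\sigma(\ell)$, or if player~2 owns
$\ell$ and it is smaller.

The sweep maintains a triple $(x,\gamma,\pi)$ with $x\in\K$. It starts from
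$(b,\gamma_*,\pi_*)$, with the final transitions of $\pi_*$ replaced by $\wait$.
While $x>a$ it performs one of two steps.
\begin{itemize}
\item \emph{Switch.} If some location $\ell$ has an improving option, set
$\pi(\ell)$ to that option.
\item \emph{Advance.} Otherwise replace $x$ by $x-\delta$ and each $\gamma(\ell)$
by $\gamma(\ell)-\sigma(\ell)\delta$, for the largest $\delta\le x-a$ in $\K$
that keeps $\gamma$ balanced.
\end{itemize}

An advance adds $(\sigma(\ell')-\sigma(\ell))\delta$ to the slack of a transition
from $\ell$ to $\ell'$. So the transitions of $\pi$ stay tight. A transition
restricts $\delta$ only if it would be improving were it tight, and no such
transition is tight when we advance. Thus $\delta$ is positive, and it is either
$x-a$ or a slack divided by a difference of slopes. After an advance, either
$x=a$ or a switch is possible.

\begin{lemma}\label{lem:count}
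The sweep ends after at most $2^{|T|}$ switches and $2^{|T|}$ advances.
\end{lemma}

\begin{proof}
We use the potential of~\cite{HIM13}. For each possible slope $\sigma$ and depth
$k$, count the locations of player~1 with that slope and depth, and subtract the
number of such locations of player~2. List these integers by decreasing $\sigma$
and, for equal $\sigma$, by increasing $k$. The list depends only on the policy.

Consider a switch at $\ell$ from slope $\sigma$ to an option of slope $\sigma'$.
If the option is a transition, then the path from its target avoids $\ell$,
because $\sigma'\neq\sigma$. So the locations whose path contains $\ell$ all move
from slope $\sigma$ to slope $\sigma'$, and no other location is affected. Among
the affected locations, $\ell$ alone has the least depth, both before and after
the switch.

If player~1 owns $\ell$, then $\sigma'>\sigma$. The first entry that changes is
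the one for $\sigma'$ and the new depth of $\ell$, and it gains a location of
player~1. If player~2 owns $\ell$, then $\sigma'<\sigma$. The first entry that
changes is the one for $\sigma$ and the old depth of $\ell$, and it loses a
location of player~2. In both cases the list increases lexicographically. Hence
no policy is repeated.

There are at most $\prod_\ell(1+\deg\ell)\le2^{|T|}$ policies, where $\deg\ell$
counts the transitions from $\ell$. Each policy is used for at most one advance.
\qed
\end{proof}

Take real parts and discard the advances of infinitesimal length. This gives
points $a=x_0<\dots<x_k=b$, a policy $\pi_i$ for each interval $[x_i,x_{i+1}]$,
and continuous functions $f_\ell\colon[a,b]\to\real$ that are affine on each
interval, with the slopes of $\pi_i$. We set $\pi_k=\pi_*$, including its final
transitions.

\begin{lemma}\label{lem:simple}
For $\ell\in\Win$, player~1 wins from $(\ell,x,e)$ if and only if
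$e\ge f_\ell(x)$.
\end{lemma}

\begin{proof}
Call $e-f_\ell(x)$ the \emph{surplus}. A transition changes the surplus by the
real part of its slack. This includes the final transitions, which are taken at
$b$, where $\gamma_*$ applies. Waiting changes the surplus at rate
$r(\ell)-\sigma(\ell)$, and $\wait$ is not improving during an advance. Hence,
within $\Win$, no delay or transition of player~1 raises the surplus, and no
delay or transition of player~2 lowers it.

The \emph{index} of a clock value $x$ is the largest $i$ with $x_i\le x$. Each
player has the following \emph{policy strategy}. In $(\ell,x)$ with index $i$,
find the least $j\ge i$ such that $\pi_j(\ell)\ne\wait$, wait until
$\max(x,x_j)$, and take $\pi_j(\ell)$. Such a move leaves the surplus unchanged.

Consider an infinite play within $\Win$ in which player~1 uses her policy
strategy. The index is eventually a constant $i$, and from then on she takes only
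transitions of $\pi_i$. These are tight for some balanced valuation, under which
the transitions of player~2 have nonnegative slack. Decompose the rest of the
play into simple cycles, by removing each cycle as soon as it closes. All these
cycles are good. If infinitely many are positive, the energy tends to $+\infty$,
since the delays contribute a bounded amount. Otherwise almost all of them have
an even least priority, and the play satisfies the parity condition.
Symmetrically, if player~2 uses his policy strategy in an infinite play within
$\Win$, then the energy tends to $-\infty$ or the parity condition fails.

Suppose that $e\ge f_\ell(x)$. Player~1 uses her policy strategy until the energy
reaches the number $E$ of Lemma~\ref{lem:untimed}, and then wins by that lemma.
If this never happens, the play reaches a terminal with nonnegative surplus or
satisfies the parity condition.

Suppose that $e<f_\ell(x)$. Player~2 uses his policy strategy, except that he
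stops at any check where the energy is negative, and applies
Lemma~\ref{lem:untimed} if the play leaves $\Win$. If neither happens, the play
reaches a terminal with negative surplus, or it is infinite. In the second case
the energy does not tend to $-\infty$, by (E2), so the parity condition fails.
\qed
\end{proof}

We return to arbitrary guards. The points $0$, $M$ and the endpoints of the
guards cut $[0,M]$ into $O(|T|)$ points and open intervals, called
\emph{regions}.

\begin{theorem}[Games without Resets]\label{thm:resetfree}
Consider an exit game in which only transitions into terminals reset the clock.
On each region, $c(\ell,\cdot)$ is either identically $\infty$, or continuous and
piecewise affine with at most $2^{|T|}$ pieces. These functions are obtained by
one sweep per region.
\end{theorem}

\begin{proof}
Build a game $\widehat N$ with one copy of the locations for each region $J$. In
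that copy the clock ranges over the closure $\overline J$, and the transitions
are those whose guard contains $J$, now enabled on all of $\overline J$. Unless
$J$ is the last region, a non-urgent location can also pass to its copy for the
next region, at the right end of $\overline J$.

Solve the copies from right to left. By Lemmas~\ref{lem:untimed}
and~\ref{lem:simple}, a passage to the next copy can be replaced by a final
transition whose demand is the credit already computed. Each copy thus becomes a
simple game. So the credits $\hat c(\ell,J,\cdot)$ of $\widehat N$ have the
stated form, and it remains to compare them with $c$.

Let $0<\eta<1/2$, and let $\varphi\colon[0,M]\to[0,M]$ fix the point regions. On
an open region $(a,b)$, let $\varphi$ be $a$ on $(a,a+\eta]$, be $b$ on
$[b-\eta,b)$, and be affine in between. Write $J(x)$ for the region of $x$. The
map $x\mapsto(J(x),\varphi(x))$ is a nondecreasing surjection onto the
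lexicographically ordered pairs $(J,y)$ with $y\in\overline J$.

Regard a sequence of passages followed by an ordinary transition as one move of
$\widehat N$. Then every move of the given game has an image in $\widehat N$, and
every move from the image of a configuration is the image of a move from that
configuration. Strategies can therefore be transferred in both directions. The
clock never decreases, so the energy changes along corresponding plays differ by
at most $\max|r|$ times the total variation of $x-\varphi(x)$. This variation is
at most $4\eta M$. Hence $c(\ell,x)$ and $\hat c(\ell,J(x),\varphi(x))$ are both
infinite or differ by at most $4\eta M\max|r|$. Letting $\eta$ tend to $0$ gives
$c(\ell,x)=\hat c(\ell,J(x),x)$. \qed
\end{proof}

\section{Algorithm for One-Clock Energy Parity Games}\label{sec:algorithm}

Let $N$ be the exit game of Lemma~\ref{lem:normal}. A port is always entered with
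clock value $0$, so its credit is a single number. Once these $m$ numbers are
known, Theorem~\ref{thm:resetfree} gives all other credits. We show that they are
nested fixed points of functions of one variable. Example~\ref{ex:doubling}
indicates that iteration need not reach these fixed points. We instead bound
their size and find them by bisection.

For later use, we subtract a rational number $\nu$ from the weight of every
transition of $G$, and hence from the corresponding weights of $N$. We need
$\nu\neq0$ only in Section~\ref{sec:mp}. For $\theta=(\nu,z_1,\dots,z_j)$ with
all $z_i\in[0,\infty]$, let $N_j(\theta)$ be the game in which $u_1,\dots,u_j$
are terminals with demands $z_1,\dots,z_j$. Let $c_j^\theta$ be its credit
function on the locations other than ports. Thus $N_0$ is the whole game, and
Theorem~\ref{thm:resetfree} applies to $N_m$.

Additional initial energy is still present when a terminal is reached. So for the
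last demand $z$ and every real $\delta\ge0$ we have
\begin{equation}\label{eq:lipschitz}
 c_j^{\theta,z}\;\le\; c_j^{\theta,z+\delta}\;\le\; c_j^{\theta,z}+\delta .
\end{equation}

\begin{lemma}\label{lem:eliminate}
Let $\theta=(\nu,z_1,\dots,z_{j-1})$, and let $h(z)=c_j^{\theta,z}(u_j',0)$ for
$z\in[0,\infty]$. Then
\[
 z^*=\begin{cases}
 \min\{z\mid h(z)\le z\}&\text{if $p(u_j)$ is even,}\\
 \max\{z\mid h(z)\ge z\}&\text{if $p(u_j)$ is odd}
 \end{cases}
\]
exists, $h(z^*)=z^*$, and $c_{j-1}^\theta=c_j^{\theta,z^*}$.
\end{lemma}

\begin{proof}
Let $y=c_{j-1}^\theta(u_j',0)$. It is nonnegative because $u_j'$ is a check. In
$N_{j-1}(\theta)$, a visit to $u_j$ is losing for player~1 if the energy is below
$y$, and winning if it is at least $y+\delta$ for some $\delta>0$. Hence
$c_j^{\theta,y}\le c_{j-1}^\theta\le c_j^{\theta,y+\delta}$.
By~\eqref{eq:lipschitz}, $c_{j-1}^\theta=c_j^{\theta,y}$, and in particular
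$h(y)=y$. It remains to show that $y$ is the stated minimum or maximum. Note that
$u_j$ has the least priority among the non-terminal locations of
$N_{j-1}(\theta)$.

Let $p(u_j)$ be even, and let $h(z)\le z<\infty$. For $e>z$ and $\delta=(e-z)/2$
we have $h(z+\delta)\le z+\delta<e$. So from $(u_j,0,e)$ player~1 can ensure that
she wins without returning to $u_j$, or returns with energy above $z$. She repeats
this after each return. A play with infinitely many returns satisfies the parity
condition. Hence $y\le z$.

Let $p(u_j)$ be odd, and let $h(z)\ge z$. From $(u_j,0,e)$ with $e<z$, player~2
can ensure that he wins without a return, or that the play returns with energy
below $z$. He repeats this, and infinitely many returns now make him win. Hence
$y\ge z$. \qed
\end{proof}

\noindent{\bf Size of the credits.}
A \emph{$B$-form} is an expression $(a_0+\sum_i a_i\theta_i)/q$ in the finite
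entries of $\theta$, where the $a_i$ and $q\neq0$ are integers of absolute value
at most $2^B$. We write $\theta\sim_B\theta'$ if the same entries of $\theta$ and
$\theta'$ are infinite and every $B$-form has the same sign at both. A function
of $\theta$ is \emph{$B$-linear} if, on each class of $\sim_B$, it is identically
$\infty$ or is given by one $B$-form. This property is preserved when $B$ grows.

\begin{lemma}\label{lem:size}
There is a bound $B=2^{\poly(|G|)}$ such that all functions
$\theta\mapsto c_j^\theta(\ell,0)$, for $0\le j\le m$, are $B$-linear. If the
finite entries of $\theta$ are rational and $\theta$ has $\beta$ bits, then
$c_m^\theta$ can be computed in time $2^{\poly(|G|)}\cdot\poly(\beta)$.
\end{lemma}

\begin{proof}
Let $j=m$, and run the procedure of Theorem~\ref{thm:resetfree}, resolving all
choices in a fixed order. Let $n$ be the number of locations of $N$, and let
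$W\ge2$ bound its constants for $\nu=0$. We keep the real parts of $x$ and
$\gamma$ as forms in $\theta$ with a common denominator. Starting a region
subtracts weights of simple paths from demands. An advance subtracts integer
multiples of $\delta$, which is $x-a$ or a slack divided by an integer of
absolute value at most $2W$. Each of these steps multiplies the largest integer
in the forms by $(nW)^{O(1)}$, and there are $O(|T|\,2^{|T|})$ of them. So all
these integers have $2^{\poly(|G|)}$ bits.

The coefficients of $\eps$ obey the same bound, and they depend only on the
decisions taken so far. Together with Proposition~\ref{prop:finite}(c), this
gives the running time. Every decision depends only on which demands are infinite
and on the signs of weights of simple cycles, of slacks, of $x-a$, and of
differences between candidates for $\delta$. The real parts of these numbers are
$B$-forms for some $B=2^{\poly(|G|)}$. So the procedure takes the same decisions
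throughout a class of $\sim_B$, and its results are $B$-linear.

We now show that if the functions for $j$ are $B$-linear, then those for $j-1$
are $(2B+3)$-linear. This suffices, since $m$ is polynomial in $|G|$. Fix
$\theta=(\nu,z_1,\dots,z_{j-1})$, and consider all $(B+1)$-forms in $(\theta,z)$
in which $z$ has a nonzero coefficient. Their roots in $z$ are $(B+1)$-forms in
$\theta$, and $0$ is one of them. The roots cut $[0,\infty]$ into points and open
intervals, where $\infty$ counts as a point. On each part, $(\theta,z)$ stays in
one class of $\sim_{B+1}$. This class determines how $h(z)$ compares with $z$.
Hence the number $z^*$ of Lemma~\ref{lem:eliminate} is a root or $\infty$.

The difference of two roots is a $(2B+3)$-form. So if $\theta\sim_{2B+3}\theta'$,
the roots for $\theta$ and $\theta'$ are in the same order, and corresponding
parts lie in the same class of $\sim_{B+1}$. Thus $z^*$ is given by the same root
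for both, or is $\infty$ for both. By Lemma~\ref{lem:eliminate},
$c_{j-1}^\theta(\ell,0)$ is therefore $\infty$ on the whole class of $\theta$, or
is obtained there by substituting at most one fixed $(B+1)$-form into one fixed
$B$-form. The result is a $(2B+3)$-form. \qed
\end{proof}

\begin{lemma}\label{lem:compute}
For a rational $\nu$ with $2^{\poly(|G|)}$ bits, the function $c_0^\nu$ is
piecewise affine with rational data and can be computed in time $2^{\poly(|G|)}$.
\end{lemma}

\begin{proof}
We compute $c_{j-1}^\theta$ recursively, with Lemma~\ref{lem:size} as the base
case. By Lemma~\ref{lem:eliminate} it is enough to find $z^*$ and to compute
$c_j^{\theta,z^*}$. Each evaluation of $h$ costs one recursive call.

Let $\theta$ have $\beta$ bits. Since $z^*=c_{j-1}^\theta(u_j',0)$, it is either
$\infty$ or a fraction whose numerator and denominator are at most $2^\kappa$,
for a known $\kappa=O(B+\beta)$. If $p(u_j)$ is even, then $z^*=\infty$ exactly
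when $h(2^\kappa)>2^\kappa$. If $p(u_j)$ is odd, then $z^*=\infty$ exactly when
$h(\infty)=\infty$.

Let $z^*$ be finite. By~\eqref{eq:lipschitz}, $h(z)-z$ is nonincreasing on
$[0,\infty)$. In the even case, $h(z)\le z$ is therefore equivalent to
$z\ge z^*$. In the odd case, $h(z)\ge z$ is equivalent to $z\le z^*$. After
$O(\kappa)$ steps of bisection we know an interval of length less than
$2^{-2\kappa-1}$ that contains $z^*$. It contains no other fraction with
denominator at most $2^\kappa$, and continued fractions recover $z^*$ in time
polynomial in $\kappa$~\cite{GLS88}.

A call thus makes $O(B+\beta)$ recursive calls, on arguments with $O(B+\beta)$
bits. The recursion has depth $m$, so all arguments have $2^{\poly(|G|)}$ bits.
The number of calls is $(2^{\poly(|G|)})^m=2^{\poly(|G|)}$. \qed
\end{proof}

It remains to find the winner when the energy is exactly the credit.

\begin{lemma}\label{lem:critical}
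The winner of $N$ from a position $(\ell,x,c(\ell,x))$, where $x$ is rational and
$c(\ell,x)$ is finite, can be decided in exponential time.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:compute} gives $c$, and a port has the credits of the check that
follows it. Suppose that player~1 owns $\ell$. If a transition of weight $w$ leads
from $(\ell,y)$ to $(\ell',y')$, then $c(\ell,y)+w\le c(\ell',y')$. If $\ell$ is
not urgent and $x\le y$, then $c(\ell,x)+r(\ell)(y-x)\le c(\ell,y)$, because she
can lengthen her first delay by $y-x$. If player~2 owns $\ell$, both inequalities
are reversed.

Call a delay or a transition \emph{exact} if its inequality is an equality of
finite numbers. When the energy equals the credit, a move with an exact delay and
an exact transition preserves this equality. Every other move loses for the
player who makes it. So we may keep only the exact moves and forget the energy.
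A player who has no such move loses, and player~1 wins at terminals.

Cut $[0,M]$ at the ends of the regions and at all breakpoints of $c$, and call
the resulting points and open intervals \emph{cells}. On an open cell, the
difference between the two sides of the inequality for a transition, if finite,
is affine and does not change sign. So the transition is exact everywhere on the
cell or nowhere. The function $c(\ell,x)-r(\ell)x$ is monotone in $x$ for
non-urgent $\ell$. A delay from $x$ to $y$ is therefore exact if and only if this
function is constant on $[x,y]$. When $x$ and $y$ lie in different cells, this
depends only on the two cells. Within one cell, the delay $0$ is always exact.

Hence having the same location and the same cell is a bisimulation of the game
of exact moves. The quotient is a parity game of exponential size with
polynomially many priorities. Zielonka's algorithm~\cite{Zielonka98} solves it in
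exponential time. \qed
\end{proof}

Lemmas~\ref{lem:normal}, \ref{lem:compute} and~\ref{lem:critical} give the main
result.

\begin{theorem}[Computational Complexity]\label{thm:main}
In a turn-based one-clock energy parity game without capacity, each function
$c(\ell,\cdot)$ is piecewise affine, with the value $\infty$ allowed, and has
rational breakpoints and coefficients. These functions can be computed in time
$2^{\poly(|G|)}$. The unknown and the given credit problems are in EXPTIME.
\end{theorem}

\noindent{\bf Lower bounds.}
Take a timed game with nonnegative costs in which player~1 wants to reach a target
at least cost. Negate the rates and weights, give all locations priority~$1$, and
replace the target by $\acc$. The credit is then the optimal cost. Consequently,
comparing the credit with a rational number is PSPACE-hard for one
clock~\cite{FIS20} and undecidable for two clocks~\cite{GOVW}. We do not close
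the gap between PSPACE and EXPTIME.

\section{Games with a Finite Battery}\label{sec:battery}

We first show that, as on finite graphs, unlimited storage is not needed. We then
show that the amount of storage needed cannot be determined.

\begin{lemma}\label{lem:somecapacity}
If $e>c(\ell,x)$, then player~1 wins $G$ from $(\ell,x,e)$ with every
sufficiently large capacity.
\end{lemma}

\begin{proof}
Let $e_0,e_1,\dots$ be the energy levels of a play without capacity, listed after
each delay and each transition. Its \emph{drop} is $\sup_{i\le k}(e_i-e_k)$. With
a capacity $U\ge e_0$, the level $e_k$ becomes the minimum of $e_k$ and the
numbers $U+e_k-e_i$ for $i\le k$. So it suffices to find a winning strategy whose
plays have uniformly bounded drop.

Let $\nu=0$. We prove the following by induction from $j=m$ down to $j=0$. For
every $Z$ there is a $D$ such that, if the finite entries of $\theta$ are at most
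$Z$, then player~1 wins $N_j(\theta)$ with drop at most $D$ from every position
whose energy exceeds the credit.

Let $j=m$. In each simple game the functions $f_\ell$ are bounded in terms of $Z$.
Her policy strategy never lets the surplus decrease, so the drop is at most
$2\max|f_\ell|$ while she uses it. When she abandons it, she can use a
finite-memory winning strategy of $H$, by Proposition~\ref{prop:finite}(a). The
product of $H$ with this strategy has no reachable negative cycle, so the drop is
again bounded. Only finitely many games $H$ occur. Adding these bounds over the
regions gives a bound for $\widehat N$. The transfer in
Theorem~\ref{thm:resetfree} adds at most $1$ if $\eta$ is small.

For the step from $j$ to $j-1$, take $h$ and $z^*$ from
Lemma~\ref{lem:eliminate}. Player~1 plays in rounds, each of which ends at the
next visit to $u_j$. A \emph{round with demand $z$} can start when the energy
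exceeds the credit $c_j^{\theta,z}$ of the current configuration. She then uses
the strategy that the induction hypothesis gives for energy
$c_j^{\theta,z}+\eta$, where $\eta>0$ is smaller than her excess. If the round
ends, the energy is above $z$. If moreover it started at $u_j$ and $h(z)\le z$,
it has lost at most $\eta$ in total. She chooses the numbers $\eta$ so that their
sum is at most $1$.

The first round has demand $z^*$. If $z^*=\infty$, it never reaches $u_j$.
Otherwise, if $p(u_j)$ is even, all later rounds have demand $z^*$ too. If
$p(u_j)$ is odd, let $y_0=\infty$ and $y_{k+1}=h(y_k)$. Then $y_1$ is finite, and
the sequence is nonincreasing and bounded below by $z^*$. Its limit is a fixed
point by~\eqref{eq:lipschitz}, and so equals $z^*$. After the first round the
energy therefore exceeds some $y_{k+1}$. She continues with the demands
$y_k,y_{k-1},\dots,y_0$, and the last of these rounds never returns to $u_j$.

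In each case she wins. The finite demands that she uses are bounded in terms of
$Z$, by Lemma~\ref{lem:size}. So the drop within a round is at most some $D'$,
and the drop of the whole play is at most $2D'+1$. \qed
\end{proof}

For a given capacity we reduce from the halting problem for deterministic
two-counter machines. We describe the run of a machine by recurrences between
subsets of the real line, and then build a game that evaluates them.

\smallskip\noindent{\bf Signals.}
A \emph{signal} is a subset of $\real$, which we also read as a predicate. Let
$d>0$. The signal $\D_dP$ holds at $s$ if $P$ holds at $s-d$. The signals
$\Diamond_dP$ and $\Box_dP$ hold at $s$ if $P$ holds somewhere, respectively
everywhere, in $[s-d,s]$. A signal is \emph{slow} if all connected components of
it and of its complement have length at least $2$.

Our game will only be able to bound a delay from above, so it can evaluate
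$\Diamond_d$ and $\Box_d$ but not $\D_d$. The following observation, familiar
from metric temporal logic, removes this obstacle.

\begin{lemma}\label{lem:shift}
If $P$ is slow and $0<d\le1$, then
$\Diamond_d\Box_dP=\Box_d\Diamond_dP=\D_dP$, and this signal is slow.
\end{lemma}

\begin{proof}
The signal $\Diamond_d\Box_dP$ holds at $s$ if and only if $P$ includes a closed
interval of length $d$ that contains $s-d$. For slow $P$ this means that
$s-d\in P$. The other equality follows by taking complements, and a translate of
a slow signal is slow. \qed
\end{proof}

Fix a machine that starts with both counters at zero and stays in its halting
state forever if it gets there. Let $(q_k,n_{1,k},n_{2,k})$ be its configuration
after $k$ steps. Let $\alpha=\log_2(3/2)$, an irrational number in $(0,1)$, and
let $\phi_{i,k}$ be the fractional part of $\alpha\,n_{i,k}$. With $k$ ranging
over $\nat$, put
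\[
 A=\bigcup_k\,[10k,10k+2],\qquad
 Q_q=\bigcup_{k\,:\,q_k=q}[10k,10k+2],
\]
\[
 X_i=\bigcup_k\,[10k+\phi_{i,k},\,10k+\phi_{i,k}+2].
\]
We call these signals and their complements \emph{basic}. They are all slow.

\begin{lemma}\label{lem:recurrence}
For each basic signal $P$ one can compute from the machine a formula $\Psi_P$
that agrees with $P$ at all $s\ge30$. It is built from basic signals with
$\wedge$, $\vee$, $\Diamond_d$ and $\Box_d$, where
$d\in\{1,2,3,\alpha,1-\alpha\}$. On each branch of its syntax tree, the indices
$d$ add up to at most $25$, and both $\Diamond_1\Box_1$ and $\Box_1\Diamond_1$
occur applied to slow signals.
\end{lemma}

\begin{proof}
The signal $R=\D_{10}A\wedge\D_8A$ holds exactly at the points $10(k+1)$. At such
a point:
\begin{itemize}
\item $\D_{10}Q_q$ holds if and only if $q_k=q$;
\item $\D_{10}X_i$ holds if and only if $\phi_{i,k}=0$, that is, $n_{i,k}=0$;
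\item $\D_{9+\alpha}X_i$ holds if and only if $\phi_{i,k}+\alpha\le1$, where
equality is impossible because $\alpha$ is irrational;
\item $\D_{8-\alpha}X_i$ holds if and only if $\phi_{i,k}\ge\alpha$.
\end{itemize}
These truth values determine $q_{k+1}$. They also determine
$\phi_{i,k+1}-\phi_{i,k}$, which lies in
$\Delta=\{0,\alpha,\alpha-1,-\alpha,1-\alpha\}$. So there are Boolean
combinations $\Next_q$ and $\Shift_{i,\delta}$ of the listed signals that express
$q_{k+1}=q$ and $\phi_{i,k+1}-\phi_{i,k}=\delta$ at the point $10(k+1)$. For
$s\ge30$ we obtain
\[
 A\equiv\D_{10}A,\qquad Q_q\equiv\Diamond_2(R\wedge\Next_q),
\]
\[
 X_i\equiv\bigvee_{\delta\in\Delta}
 \bigl(\Diamond_3(R\wedge\Shift_{i,\delta})\wedge\D_{10+\delta}X_i\bigr).
\]
In the last formula, the first conjunct selects the correct $\delta$ and confines
$s$ to the window $[10(k+1),10(k+1)+3]$. In that window, the second conjunct
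holds exactly on interval number $k$ of $X_i$ translated by $10+\delta$, which is
interval number $k+1$.

To obtain formulas for the complements, negate these three. Then push all
negations down to the basic signals, using $\neg\Diamond_d=\Box_d\neg$ and
$\neg\D_d=\D_d\neg$. Each branch now contains exactly one operator $\D_d$,
applied to a basic signal. Its index is less than $11$, and is a sum of at least
two ones and at most one of $\alpha$ and $1-\alpha$. By Lemma~\ref{lem:shift} we
may replace $\D_d$ by $\Diamond_1\Box_1\,\Box_1\Diamond_1$, followed by a pair
$\Diamond_{d'}\Box_{d'}$ for each remaining summand $d'$. The indices on a branch
then add up to at most $3+2\cdot11$. \qed
\end{proof}

\begin{lemma}\label{lem:gadgets}
One can compute from the machine a timed game without resets, a capacity $U$, and
a location $[P]$ for each basic signal $P$, with the following property. For all
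$x\in(0,M]$ and $e\in[0,U]$, player~1 wins from $([P],x,e)$ with capacity $U$ if
and only if $P$ holds at $\log_2(M/x)$. The winner can force a win in finitely
many moves.
\end{lemma}

\begin{proof}
A clock value $x>0$ represents the point $s=\log_2(M/x)$, so waiting
decreases~$s$. The parts of the basic signals in $[0,30)$ are determined by the
first three configurations of the machine. Their endpoints lie in
$\zed+\alpha\zed$, where $2^{-s}$ is rational. Choose $M$ so that these endpoints
and the point $30$ are represented by integers. Put $E=8M$ and $U=2E$.

The game has an urgent location $[\psi]$ for each basic signal and each
subformula $\psi$ of a formula $\Psi_P$. Unless stated otherwise, weights and
rates are $0$ and guards are $[0,M]$.

At $[P]$ the guards leave one move. If $s\ge30$ it leads to $[\Psi_P]$.
Otherwise it leads to $\acc$ if $s\in P$ and to $\rej$ if not. Player~1 chooses a
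disjunct at a disjunction, and player~2 chooses a conjunct at a conjunction.

From $[\Diamond_d\psi]$ and $[\Box_d\psi]$, the play first takes two transitions
without delay, of weights $U$ and $-E$. They set the energy to exactly $E$. This
is the only use of the capacity. Write $2^d=\lambda/\mu$ with integers
$0<\mu<\lambda\le8$. A delay from clock value $x$ to $y$ is \emph{legal} if
$\mu y\le\lambda x$, that is, if $y$ represents a point of $[s-d,s]$.
\begin{itemize}
\item For $\Diamond_d\psi$, player~1 now waits at rate $-\lambda$ until a clock
value $y$ of her choice. In an urgent location, player~2 then goes on to $[\psi]$
or \emph{objects}. After an objection, the play waits at rate $-(\lambda-\mu)$
until the clock is $M$, and enters $\acc$ with weight $(\lambda-\mu)M-E$. The
resulting energy is
\[
 -\lambda(y-x)-(\lambda-\mu)(M-y)+(\lambda-\mu)M=\lambda x-\mu y .
\]
\item For $\Box_d\psi$, player~2 waits at rate $\lambda$ until a clock value
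$y<M$ of his choice. In an urgent location, player~1 then goes on to $[\psi]$ or
objects. After an objection, she waits at rate $\lambda-\mu$ until a clock value
$y'<M$ of her choice, and enters $\acc$ with weight $-(\lambda-\mu)M-E$. The
resulting energy is
\[
 \mu y-\lambda x-(\lambda-\mu)(M-y') .
\]
She can make it nonnegative if and only if $\mu y>\lambda x$.
\end{itemize}
The delays within one gadget change the energy by at most $\lambda M\le E$. So
from the level $E$ on, the energy stays in $[0,U]$ without truncation, up to the
last transition of an objection. In both gadgets, an objection therefore wins if
and only if the delay was illegal.

Suppose that $P$ holds at $s$. Player~1 objects exactly to the illegal delays,
and otherwise keeps the current formula true at the current point. She does so by
choosing true disjuncts and legal witnesses for the operators $\Diamond_d$. The
evaluation of a formula $\Psi_P$ starts at a point $s\ge30$, and legal delays
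lower it by at most $25$. So the bounds on the clock exclude no legal delay.

On each branch, consider the pair $\Box_1\Diamond_1$ given by
Lemma~\ref{lem:recurrence}. Here she chooses her delay so that the pair lowers the
point by exactly $1$. This is legal whichever legal delay player~2 has chosen,
and it preserves truth by Lemma~\ref{lem:shift}. Thus the point falls by at least
$1$ between consecutive basic signals. After finitely many moves the play ends,
either by an objection or at a true basic signal with $s<30$, and she wins.

If $P$ fails at $s$, player~2 keeps the current formula false in the same way,
and uses the pairs $\Diamond_1\Box_1$ to make the play end. \qed
\end{proof}

\begin{theorem}[Finite Batteries]\label{thm:battery}
For turn-based one-clock games with transition weights, strict guards and urgent
locations, the following hold.
\begin{enumerate}
\item Player~1 wins from $(\ell,x)$ with some capacity and some initial energy if
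and only if $c(\ell,x)<\infty$. This can be decided in exponential time.
\item Whether she wins with a given capacity is undecidable, for given and for
unknown initial energy. The problem is neither recursively enumerable nor
co-recursively enumerable, even if the clock is never reset and all priorities
are~$0$.
\end{enumerate}
\end{theorem}

\begin{proof}
A strategy that wins with a capacity also wins without it. So the first part
follows from Lemma~\ref{lem:somecapacity} and Theorem~\ref{thm:main}.

For the second part, let $q$ be the halting state. Add to the game of
Lemma~\ref{lem:gadgets} a non-urgent initial location of player~1, with rate $0$
and one transition, of guard $(0,M]$, to $[Q_q]$. From clock value $0$ and any
energy in $[0,U]$, she wins if and only if $Q_q$ is nonempty, that is, the
machine halts. If instead player~2 owns the initial location and the transition
leads to $[\neg Q_q]$, she wins if and only if the machine does not halt. \qed
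\end{proof}

The winner in this reduction forces a finite play. So the second part holds
however infinite plays, including those of finite duration, are judged.

\section{Relationship with Timed Mean-payoff Parity Games}\label{sec:mp}

On finite graphs, mean-payoff parity games reduce to energy parity games by a
small shift of the weights~\cite{CD12}. A similar connection holds with one
clock. Lemma~\ref{lem:size} supplies the bound on denominators that an exact
computation needs.

We now drop the requirement that the energy stays nonnegative. The \emph{mean
payoff} of an infinite play is $\liminf_k S_k/k$, where $S_k$ is the energy
gained in its first $k$ moves, delays included. Player~1 \emph{secures} $\nu$ if
she has a strategy under which every play either ends with player~2 unable to
move, or is infinite, satisfies the parity condition and has mean payoff at least
$\nu$. The \emph{value} $\val(\ell)$ is the supremum of the numbers that she
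secures from $(\ell,0)$. For $\nu\in\rat$, let $c^\nu$ be the credit function of
the energy parity game in which $\nu$ is subtracted from the weight of every
transition.

\begin{lemma}\label{lem:mp}
If $c^\nu(\ell,0)<\infty$, then $\val(\ell)\ge\nu$. Otherwise
$\val(\ell)\le\nu$.
\end{lemma}

\begin{proof}
A winning strategy in the shifted energy parity game keeps $S_k-k\nu$ bounded
from below, so it secures $\nu$.

Suppose that $c^\nu(\ell,0)=\infty$. By Lemma~\ref{lem:compute}, the finite
values of $c^\nu$ are bounded by some $C\ge0$. Since the guards are bounded, some
$D$ bounds the change of energy in a delay or in a move of the shifted game.

Player~2 plays in phases, each of which starts in a configuration of infinite
credit. He pretends that the energy is $C+D+1$ and follows a winning strategy of
the shifted energy parity game. The phase ends after the first move that leaves
the pretended energy below $C+D+1$. This energy stays above $C$ throughout the
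phase, and the position at its end is still winning for him. So the credit there
is again infinite, and he can start a new phase.

If some phase does not end, he wins it without the energy becoming negative. Then
player~1 is unable to move or the parity condition fails. If all phases end, then
$S_k-k\nu<0$ at the end of each, and the mean payoff is at most $\nu$. So she
secures no number above $\nu$. \qed
\end{proof}

\begin{theorem}[Mean-payoff Parity Games]\label{thm:mp}
In a turn-based one-clock game with bounded guards, the mean-payoff parity value
$\val(\ell)$, with the average taken per transition, is rational or
$\pm\infty$. It can be computed in time $2^{\poly(|G|)}$.
\end{theorem}

\begin{proof}
The set $S=\{\nu\in\rat\mid c^\nu(\ell,0)<\infty\}$ is downward closed, and
$\val(\ell)=\sup S$ by Lemma~\ref{lem:mp}. By Lemma~\ref{lem:size} with $j=0$, the
set $S$ is a union of classes of $\sim_B$. So $S$ is empty, or is all of $\rat$,
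or its supremum is a fraction whose numerator and denominator have absolute value
at most $2^B$. Testing the numbers $\pm(2^B+1)$ for membership distinguishes
these cases. In the last case, $O(B)$ steps of bisection and continued fractions
give the supremum. Each test takes exponential time by Lemma~\ref{lem:compute}.
\qed
\end{proof}

\end{document}
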